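# Tight Lower Bounds for $\ell_1$-Subspace Embeddings Built From Black-Box $\ell_2$-Leverage Scores, With Application to Lewis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many $\ell_2$-leverage score computations it takes to select a small $\ell_1$-coreset from the rows of $A\in\mathbb R^{n\times d}$. Suppose a randomized algorithm sees $A$ only through approximate leverage scores of row-rescalings of $A$, in $T$ rounds of $k\le\ln d$ calls. Under a mild bound on the dynamic range of the rescalings, the smallest coreset it can guarantee has
$$d^{\,1+\Theta(1/(k2^T))}$$
rows, up to polylogarithmic factors in $d$. We also show: (i) $(1\pm o(1))\log_2\ln d$ calls are necessary and sufficient to get $O(d\ln d)$ rows, or to approximate the Lewis weights; (ii) deterministically chosen calls need $(1-o(1))\log_2\ln n$ rounds, even for $d=2$. Thus the Cohen–Peng iteration can be given a better starting point, but no black-box method converges at a better rate. The same holds in $\ell_p$ for $1\le p<2$.

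## 1 Introduction

Robust regression on a tall data matrix $A\in\mathbb R^{n\times d}$ becomes cheap once $A$ is replaced by a few of its rows. A diagonal matrix $D$ with at most $m$ nonzero entries is an *$\ell_p$-coreset* of size $m$ and distortion $\kappa$ if, for all $x\in\mathbb R^d$,
$$\|Ax\|_p^p\le\|DAx\|_p^p\le\kappa\|Ax\|_p^p .$$
For $p=2$ one samples rows by their leverage scores, which fast $\ell_2$-embeddings approximate well. Magdon-Ismail and Gittens [16] use their fixed dimension $\ell_2$-embedding as a subroutine for $p=1$, in two ways.

- *Well-conditioned bases.* An oblivious $\ell_1$-embedding leads to coresets of size $O(d^{3.5}\ln^{1.5}d)$, or $O(d^{2.5})$ after ellipsoidal rounding.
- *Lewis weights.* The iteration of Cohen and Peng [4] repeatedly rescales the rows and approximates the new leverage scores. It gives size $O(d\ln d)$, and [16] runs it for $2\log_2\log_2n$ sequential rounds.

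The second method has the smallest coreset, but was the slowest in the experiments of [16]. Could a cleverer choice of rescalings avoid the rounds?

The following matrix shows the obstacle. Row $i$ is $(1,h_i)$. The column $h$ has one entry equal to $n$, then $n^{1/2}$ entries equal to $n^{1/2}$, then $n^{3/4}$ entries equal to $n^{1/4}$, and so on. These layers have equal $\ell_1$-mass. The leverage score of row $i$ is about $1/n+h_i^2/\|h\|_2^2$, so only the first layer stands out. Once that layer is scaled down, only the second stands out. Each call uncovers one layer.

We prove that no strategy avoids this one-layer-at-a-time progress. For deterministic calls, two columns suffice. Random calls usually defeat a single layered column, so we plant many of them, and a few stay hidden by chance. To conceal their rows among all the others, we add a Gaussian matrix whose rank the algorithm does not know.

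### 1.1 Notation

The matrix $A$ has rank $d$ and rows $a_i^{\mathsf T}$. We fix $1\le p<2$ and set
$$\rho=1-p/2\le 1/2 .$$
We write $x\approx_F y$ if $y/F\le x\le Fy$. For weights $s\in\mathbb R^n_{\ge0}$, the leverage scores of $\operatorname{diag}(s)^{1/2}A$ are
$$\tau_i(s,A)=\sup_x\frac{s_i(a_i^{\mathsf T}x)^2}{\sum_js_j(a_j^{\mathsf T}x)^2}\qquad(0/0=0).\tag{1}$$
The *Lewis weights* [4, 13] are the unique solution of $w_i^{2/p}=a_i^{\mathsf T}\big(\sum_jw_j^{1-2/p}a_ja_j^{\mathsf T}\big)^{-1}a_i$. They satisfy $w_i\le1$ and $\sum_iw_i=d$. Zero rows have weight zero and are ignored. Constants $c,C>0$ depend at most on $p$ and may change from line to line.

## 2 Our Results

We give two lower bounds and an algorithm that matches the stronger one.

### 2.1 The Black-Box Model

**Definition 2.1 (Black-Box Algorithm).** A *call* is a vector $s\in\mathbb R^n_{\ge0}$. An *$\eta$-accurate oracle* answers it with numbers $\tilde\tau_i\approx_{e^\eta}\tau_i(s,A)$ for all $i$. Within this tolerance, the answers may depend arbitrarily on the calls made so far.

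A *$(T,k)$-algorithm* knows $n$ and $d$, makes $T$ adaptive rounds of at most $k$ calls each, and has no other access to $A$. It *achieves* size $m$ and distortion $\kappa$ if, for every $A$ and every $\eta$-accurate oracle, it outputs such a coreset with probability at least $2/3$. It is *moderate* if the ratio of any two nonzero weights in a call is at most $\exp(\exp\sqrt{\ln n})$.

**Comments.** This is the interface of [4, Theorem 1.1] and of the Lewis weight algorithm in [16]. Computation is free. A moderate algorithm may delete rows, and may use weights far larger than $n^{\operatorname{polylog}n}$.

### 2.2 Lower Bounds

**Theorem 2.2 (Deterministic Calls).** *Let $0<\eta\le1$. Suppose a $(T,k)$-algorithm chooses its calls deterministically, though its output may be random. If it achieves size $m$ and distortion $\kappa$ on $n\times2$ matrices, then*
$$m\ \ge\ \frac{\eta^2}{10^4\,\kappa kT}\cdot n^{\rho^T}.$$

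**Comments.** The exponent is exact. Started from the all-ones vector, the Cohen–Peng iterates stay above $cw_i$ by monotonicity. After $T$ calls they are below $Cn^{\rho^T}w_i$ [4, Corollary 3.3 and Lemma 3.5]. For $p=1$ and $d=2$, this gives size $O(n^{2^{-T}}\ln n)$. For constant $\eta,\kappa,k$, the theorem shows that an $\ell_1$-coreset of constant size needs $(1-o(1))\log_2\ln n$ rounds.

Our main result allows random calls.

**Theorem 2.3 (Randomized Calls).** *Let $d$ be sufficiently large and $e^{-\sqrt{\ln d}}\le\eta\le1$. If a moderate $(T,k)$-algorithm achieves size $m$ and distortion $\kappa$ on matrices with $d$ columns and at most $d^2$ rows, then*
$$m\ \ge\ \frac{\eta}{\kappa\ln^4d}\cdot d^{\,1+\rho^T/(100k)}.$$

**Comments.** The base $\rho$ is precisely the contraction factor of the Cohen–Peng iteration. The theorem covers every rule for choosing and rescaling rows, whether or not it involves Lewis weights. Below the stated size, the success probability on our hard distribution tends to zero.

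### 2.3 A Matching Algorithm

We keep the Cohen–Peng update and change its first round.

> 1. Make $k$ independent calls with $s_i=\max(u_i,n^{-2})^{-2/p}$, where the $u_i$ are independent and uniform on $(0,1)$. Let $\hat w_i$ be the largest of the $k$ values $(\tilde\tau_i/s_i)^{p/2}$.
> 2. Repeat $T-1$ times: clip each $\hat w_i$ to $[n^{-2},1]$, make the call $s_i=\hat w_i^{\,1-2/p}$, and set $\hat w_i\leftarrow(\tilde\tau_i/s_i)^{p/2}$.

**Theorem 2.4 (Lewis Weights From a Random Start).** *Let $d\ge3$, $1\le k\le\ln d$ and $\eta\le1$. With probability at least $0.9$, the algorithm returns $\hat w_i\approx_Fw_i$ for all $i$, where*
$$F=C\,(d^{8/k}\ln d)^{\rho^{T-1}}.$$

**Comments.** The error does not depend on $n$. All weights lie in $[1,n^4]$, so the algorithm is moderate for large $n$.

### 2.4 $\ell_1$-Applications

**Corollary 2.5 (Cost of $\ell_1$-Row Sampling).** *Let $p=1$, fix $0<\eta\le1$ and $\kappa>1$, and consider moderate algorithms as $d\to\infty$, with $n$ unrestricted.*

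1. *For $k\le\ln d$, the best size achieved by a $(T,k)$-algorithm is $\Omega(d^{1+1/(100k2^T)}/\ln^4d)$ and $O(d^{1+32/(k2^T)}\ln^3d)$.*
2. *For $k\le\ln d/\ln\ln d$, the least number of rounds that achieves size $d\ln^2d$ is*
$$\log_2\frac{\ln d}{k\ln\ln d}\pm O(1).$$
3. *Each of the following takes $(1\pm o(1))\log_2\ln d$ calls, for sufficiently large implied constants: a coreset of size $O(d\ln d)$; an $O(1)$-factor approximation of all Lewis weights; upper bounds on the Lewis weights with sum $O(d)$.*

**Comments.** So the $2\log_2\log_2n$ calls in [16] can be cut to about $\log_2\ln d$, and no further. Doubling the number of parallel calls is worth about one round.

These are oracle bounds. They do not limit the number of passes of an algorithm that reads the entries of $A$, and they do not cover exact leverage scores. We do not know whether Theorem 2.3 holds without the restriction to moderate algorithms.

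## 3 Related Work

**Related work on upper bounds.** Leverage scores can be approximated quickly by sketching [3, 7, 16]. Lewis [13] introduced his weights as a change of density, and Talagrand [20] used them to show that $O(d\ln d)$ rows suffice in $\ell_1$. Cohen and Peng [4] made this algorithmic with $O(\ln\ln n)$ approximate leverage score computations. Later work counts such computations for larger $p$ or high precision [2, 8, 10, 18].

Our random start is the scaling of precision sampling [1]. Woodruff and Zhang [23] used its exponential version for $\ell_p$-embeddings of distortion $\operatorname{poly}(d)$. To obtain the exponent $O(1/k)$, we use the random projections of the Kaczmarz method [19].

**Related work on lower bounds.** Known bounds concern the distortion of oblivious linear maps [22] or the dimension of arbitrary embeddings [15]. They do not address the cost of finding a coreset. For the John ellipsoid, Li et al. [14] prove a lower bound for one averaging rule in a leverage score model, and leave oracle lower bounds open. We know of no earlier superconstant lower bound on the number of calls needed for $\ell_1$-row sampling.

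The proof of Theorem 2.2 is a resisting oracle argument in the sense of Nemirovski and Yudin [17]. Sparse vectors planted in a random subspace are a standard model; see [11]. That a Gaussian projection behaves like ridge regularization is also known [6]. Lemma 4.2 is an entrywise form of this principle, in which a random rank replaces assumptions on the spectrum.

## 4 Proofs: Lower Bounds

### 4.1 Preliminary Tools: Probability Bounds

**Lemma 4.1 (Standard Bounds).** *Let $g$ be a standard Gaussian vector.*

1. *(Paley–Zygmund.) If $Y$ is a sum of independent $[0,1]$-valued variables with $\mathbb EY\ge y$, where $0<y\le1$, then $\mathbb P[Y\ge y/2]\ge y/8$.*
2. *([5, Theorem II.13].) For $\nu\ge r$, the singular values of a $\nu\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt\nu$, except with probability $2e^{-u^2/2}$.*
3. *([12, Lemma 1].) For $M\succeq0$, $|g^{\mathsf T}Mg-\operatorname{tr}M|\le2\sqrt{u\|M\|\operatorname{tr}M}+2u\|M\|$, except with probability $2e^{-u}$.*
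4. *(Gordon [9].) If a closed subset $\mathcal T$ of the unit sphere has $\mathbb E\sup_{x\in\mathcal T}g^{\mathsf T}x\le\sqrt\ell/2$, then a uniformly random subspace of codimension $\ell$ misses $\mathcal T$, except with probability $Ce^{-c\ell}$.*
5. *(Matrix Chernoff [21].) Let $X$ be a sum of independent $d\times d$ matrices, each between $0$ and $RI$. If $\mathbb EX\succeq\mu I$, then $\mathbb P[\lambda_{\min}(X)\le\mu/2]\le de^{-\mu/(8R)}$. If $\mathbb EX\preceq\mu I$ and $u\ge\mu$, then $\mathbb P[\lambda_{\max}(X)\ge u]\le d(e\mu/u)^{u/R}$.*

Part 1 is the usual Paley–Zygmund inequality combined with $\operatorname{Var}Y\le\mathbb EY$.

### 4.2 Layered Columns

Both lower bounds use the same kind of column. Take parameters $B\ge1$ and $Z\ge K_1\ge1/B$, and define
$$K_t=(BK_1)^{\rho^{t-1}}/B,\qquad\alpha_t=K_t^{1/p},\qquad N_t=\lceil Z/K_t\rceil .$$
The $K_t$ are nonincreasing. Since $K_{t+1}=K_t(BK_t)^{-p/2}$,
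$$\alpha_{t+1}^2=\frac{\alpha_t^2}{BK_t}.\tag{2}$$

For $t\le T$, *layer $t$* consists of $k$ *batches* of $N_t$ positions, each carrying the entry $\alpha_t$. The total $p$th-power mass of these layers is $\mu_0=k\sum_{t\le T}N_tK_t\le2kTZ$.

The *last layer* has $N_*=\lceil\kappa\mu_0/K_{T+1}\rceil$ positions, each carrying the entry $b\,\alpha_{T+1}$, where $b\in\{0,1\}$. Put $\mu_1=\mu_0+N_*K_{T+1}>\kappa\mu_0$.

The column $h$ is the sum of all layers. If the positions are distinct, then $\|h\|_p^p=\mu_b$. The total number $N$ of positions satisfies
$$N\le\frac{3\kappa\mu_0}{K_{T+1}}\le\frac{6\kappa kTZ}{K_{T+1}}.\tag{3}$$

We will use the following observation.

**(M)** If $D$ vanishes on the positions of the last layer, then $\|Dh\|_p^p$ does not depend on $b$. Hence $\|Dh\|_p^p\in[\mu_b,\kappa\mu_b]$ for at most one value of $b$.

### 4.3 Proof of Theorem 2.2: Deterministic Calls

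Take $B=200k/\eta^2$, $K_1=n/B$ and $Z=n/k$, so that $K_{T+1}=n^{\rho^T}/B$. Every coreset has at least two rows, so it suffices to rule out $2\le m\le K_{T+1}/(48\kappa T)$. In that range, (3) gives $N\le n/(8m)$.

The matrix is $A=[\mathbf 1,h]$. Call a row *free* if it has not yet been put in a layer. In round $t$, go through the $k$ calls in order. For each call, form a batch of layer $t$ from the $N_t$ free rows of largest weight. Then answer all $k$ calls with the exact scores of $[\mathbf 1,\bar h]$, where $\bar h$ is the sum of layers $1,\dots,t$.

We show that these answers are $\eta$-accurate however $h$ is completed. Fix a nonzero call of round $t$, normalized so that $\sum_is_i=1$. Let $P$ be the weight of the rows that are free after the round. If $P=0$, the answers are exact, so assume $P>0$.

Every row in this call's batch is at least as heavy as every free row. So $1-P\ge PN_t/n$, which gives $1-P\ge N_t/(2n)\ge1/(2kK_t)$. With $\epsilon=\eta/10$, equation (2) yields
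$$\alpha_{t+1}^2\le\epsilon^2(1-P)\alpha_t^2.\tag{4}$$

Write $\operatorname{av}$ and $\operatorname{sd}$ for the mean and standard deviation under $s$. Orthogonalizing the two columns gives
$$\tau_i(s,[\mathbf 1,h])=s_i\,\frac{\|z_i(h)\|_2^2}{\operatorname{sd}(h)^2},\qquad z_i(h)=\big(\operatorname{sd}(h),\ h_i-\operatorname{av}(h)\big).$$
The vector $\bar h$ is zero on free rows and at least $\alpha_t$ elsewhere. Therefore
$$\operatorname{sd}(\bar h)^2\ge P(1-P)\alpha_t^2,\qquad\|z_i(\bar h)\|_2^2=\sum_js_j\bar h_j^2\ge(1-P)\alpha_t^2\quad\text{for free }i.$$

The difference $\delta=h-\bar h$ is supported on free rows and has entries at most $\alpha_{t+1}$. By (4),
$$\Big(\sum_is_i\delta_i^2\Big)^{1/2}\le\epsilon\operatorname{sd}(\bar h),\qquad|\delta_i|\le\epsilon\|z_i(\bar h)\|_2\quad\text{for all }i.$$
So the mean and the standard deviation each move by at most $\epsilon\operatorname{sd}(\bar h)$, and $z_i$ moves by at most $3\epsilon\|z_i(\bar h)\|_2$. Each score changes by a factor between $\big(\frac{1-3\epsilon}{1+\epsilon}\big)^2\ge e^{-\eta}$ and $\big(\frac{1+3\epsilon}{1-\epsilon}\big)^2\le e^\eta$.

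The calls are deterministic, so layers $1,\dots,T$ are fixed sets. Choose the last layer uniformly among the remaining free rows, of which there are at least $n/2$, and choose $b$ uniformly. The output $D$ is independent of both choices. Its support meets the last layer with probability at most $2mN/n\le1/4$. By (M), the algorithm fails with probability at least $3/8>1/3$. ∎

### 4.4 Leverage Scores in a Gaussian Background

From here on $d$ is large, $d\le n_0\le d^2$, and
$$\Lambda=\exp\sqrt{2\ln d}=d^{o(1)},\qquad\ell=\lceil d^{3/4}\rceil,\qquad1/\Lambda\le\eta\le1 .$$
Let $G$ be an $n_0\times d$ standard Gaussian matrix, and let $G_r$ be its first $r$ columns. Consider weights $s\in(\{0\}\cup[1,e^\Lambda])^{n_0}$ with $\nu$ nonzero entries. For $r<\nu$, put
$$\theta(r)=\operatorname{tr}\big[(G_r^{\mathsf T}\operatorname{diag}(s)G_r)^{-1}\big].$$
By eigenvalue interlacing, $\theta(r)$ is nondecreasing in $r$.

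To define $\hat\theta(r)$, clip $\theta(r)$ to $[e^{-2\Lambda},d]$ and round it down to the grid $\{e^{-2\Lambda+j\eta/4}:j\ge0\}$. For $r\ge\nu$, set $\hat\theta(r)=\infty$. Then $\hat\theta$ is nondecreasing, and its values lie in a fixed set of at most $\Lambda^3$ elements. Define
$$\sigma_i=\frac{\hat\theta(r)s_i}{1+\hat\theta(r)s_i},$$
read as the indicator of $s_i>0$ when $\hat\theta(r)=\infty$. For a matrix $U$ with $n_0$ rows, define
$$\phi_i(\sigma,U)=\sigma_i\Big(1+(1-\sigma_i)\sum_j\frac{U_{ij}^2}{M_j}\Big),\qquad M_j=\sum_{i'}\sigma_{i'}U_{i'j}^2,\tag{5}$$
omitting terms with $M_j=0$.

The next lemma says that, for most ranks, $G$ affects the scores only through the single number $\hat\theta(r)$. Some exceptions are unavoidable: huge weights on exactly $r$ rows would cancel the Gaussian columns.

**Lemma 4.2 (Gaussian Background).** *Fix $s$ as above. Fix $U$, possibly with no columns, whose columns have disjoint supports of total size at most $d^{1/3}$. With probability at least $1-\exp(-d^{1/3})$, all but $4\ell\Lambda$ integers $r\in[d/3,2d/3]$ satisfy one of the following.*

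*(a) For all $i$, $\tau_i(s,[G_r,U])=\sigma_i\in\{0,1\}$.*

*(b) For all $i$, $\tau_i(s,[G_r,U])\approx_{e^{\eta/2}}\phi_i(\sigma,U)$. Moreover, $d/8\le\sum_i\sigma_i\le2d$.*

*Proof.* If $r\ge\nu$, the rows of nonzero weight are almost surely independent, and (a) holds. Call $r$ *regular* if $r\le\nu-2\ell$ and $\theta(r+\ell)\le2\theta(r)$. We show that few $r<\nu$ are irregular, and that regular $r$ satisfy (b). We may assume $\nu\ge d/3+2\ell$, since otherwise at most $2\ell$ of the integers in question are below $\nu$.

*Step 1: most ranks are regular.* Let $r^*=\min(\nu-\ell,d)$. Then $\sqrt\nu-\sqrt{r^*}\ge d^{1/4}/3$. By Lemma 4.1(2), the rows of $G_{r^*}$ with nonzero weight form a matrix with singular values in $[1,3d]$, except with probability $2e^{-c\sqrt d}$. On this event,
$$e^{-2\Lambda}\le\theta(r)\le d\qquad\text{for }1\le r\le r^*.$$
Along each residue class modulo $\ell$, the function $\theta$ can therefore double at most $3\Lambda$ times. So at most $2\ell+3\ell\Lambda\le4\ell\Lambda$ of the integers $r<\nu$ in question are irregular. For regular $r$ we also have $\hat\theta(r)\approx_{e^{\eta/4}}\theta(r)$.

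*Step 2: deleting a few rows leaves no very small eigenvalue.* Fix $r\in[d/3,2d/3]$ with $r\le\nu-2\ell$, and fix a row $i$. Let $J$ consist of $i$ and the nonzero rows of $U$, so $|J|\le d^{1/3}+1$.

Let $H_+=G_{r+\ell}^{\mathsf T}\operatorname{diag}(s)G_{r+\ell}$. Let $H_+'$ be the same matrix with the rows in $J$ omitted, and let $H'$ be the leading $r\times r$ block of $H'_+$. All three are almost surely invertible. Consider
$$\mathcal T=\Big\{x\in\mathbb R^{r+\ell}:\ \|x\|_2=1,\ \ x^{\mathsf T}H'_+x\le\frac{\ell}{16\,\theta(r+\ell)}\Big\}.$$
Let $\Pi$ be the orthogonal projector onto the range of $(H_+')^{-1}-H_+^{-1}$, which has rank at most $|J|$. For any $g$ and any unit $x$,
$$g^{\mathsf T}x\le\|\Pi g\|_2+\|(H_+')^{-1/2}(I-\Pi)g\|_2\,(x^{\mathsf T}H_+'x)^{1/2}.$$
For Gaussian $g$, the second norm has mean square $\operatorname{tr}[(I-\Pi)H_+^{-1}]\le\theta(r+\ell)$. Hence
$$\mathbb E\sup_{x\in\mathcal T}g^{\mathsf T}x\le\sqrt{|J|}+\sqrt\ell/4\le\sqrt\ell/2.$$

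The law of $G_{r+\ell}$ is invariant under right rotations. We may thus treat the span of the first $r$ coordinates as a uniformly random subspace, independent of $\mathcal T$. By Lemma 4.1(4), except with probability $Ce^{-c\ell}$,
$$\|H'^{-1}\|\le16\,\theta(r+\ell)/\ell.\tag{6}$$

*Step 3: the deleted rows are nearly orthogonal.* Let $G_J$ be the rows of $G_r$ indexed by $J$, and let $Q=G_JH'^{-1}G_J^{\mathsf T}$. The matrices $G_J$ and $H'$ are independent. Apply Lemma 4.1(3) with $u=\sqrt d$ on a $\frac14$-net of the unit sphere of $\mathbb R^J$. Except with probability $2\cdot9^{|J|}e^{-\sqrt d}$,
$$\|Q-\operatorname{tr}(H'^{-1})I\|\le4d^{1/4}\sqrt{\|H'^{-1}\|\operatorname{tr}H'^{-1}}+4\sqrt d\,\|H'^{-1}\|.\tag{7}$$
Take a union bound over the at most $d^3$ pairs $(r,i)$. Together with Step 1, the failure probability is at most $\exp(-d^{1/3})$.

Now let $r$ be regular. By (6), $\|H'^{-1}\|\le32\theta(r)/\ell$. Omitting $J$ changes the inverse Gram matrix by a positive semidefinite matrix of rank at most $|J|$, so
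$$0\le\operatorname{tr}H'^{-1}-\theta(r)\le|J|\,\|H'^{-1}\|.$$
With (7), this gives $\|Q-\theta(r)I\|\le Cd^{-1/8}\theta(r)$. Since $\eta\ge d^{-o(1)}$, writing $\hat\theta=\hat\theta(r)$, we conclude that
$$e^{-\eta/2}\hat\theta I\preceq Q\preceq e^{\eta/2}\hat\theta I.\tag{8}$$

*Step 4: the scores.* Write a vector in the column space as $G_rx+f$ with $f=U\xi$. Given $y=G_Jx$, the least value of $x^{\mathsf T}H'x$ is $y^{\mathsf T}Q^{-1}y$. So (1) becomes
$$\tau_i(s,[G_r,U])=\sup_{y,\xi}\frac{s_i(y_i+f_i)^2}{y^{\mathsf T}Q^{-1}y+\sum_{i'\in J}s_{i'}(y_{i'}+f_{i'})^2}.$$
By (8), replacing $Q$ by $\hat\theta I$ changes this by a factor of at most $e^{\eta/2}$. After the replacement, substitute $\zeta_{i'}=y_{i'}+\sigma_{i'}f_{i'}$. Since the columns of $U$ have disjoint supports, the ratio becomes
$$\frac{s_i\big(\zeta_i+(1-\sigma_i)\sum_jU_{ij}\xi_j\big)^2}{\sum_{i'\in J}(\hat\theta^{-1}+s_{i'})\zeta_{i'}^2+\hat\theta^{-1}\sum_jM_j\xi_j^2}.$$
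By Cauchy–Schwarz and the identity $s_i\hat\theta(1-\sigma_i)=\sigma_i$, its supremum is $\phi_i(\sigma,U)$.

The same computation with $\xi=0$ gives $\tau_i(s,G_r)\approx_{e^{\eta/2}}\sigma_i$. These scores sum to $r\in[d/3,2d/3]$, which gives the bounds on $\sum_i\sigma_i$. ∎

### 4.5 Proof of Theorem 2.3: Randomized Calls

Every coreset has at least $d$ rows. Suppose, then, that
$$d\le m\le\frac{\eta}{\kappa\ln^4d}\,d^{1+\rho^T/(100k)}.\tag{9}$$
Use layered columns with
$$B=\frac{\ln^3d}{\eta},\qquad Z=K_1=K:=\lceil d^{1/(100k)}\rceil,$$
and put $n_0=kKd$ and $q=\lfloor d^{1/4}\rfloor$. From (9),
$$k2^T\le\ln d,\qquad64k\le B\le K\le d^{1/(50k)},\qquad K_{T+1}\ge K^{\rho^T}/B\ge\kappa(m/d)\ln d.$$
Substituting in (3) gives
$$N\le\frac{n_0}{2m}\le\frac{n_0}{2d},\qquad qN\le d^{1/3}.\tag{10}$$
All $o(1)$ terms below are uniform in the parameters.

**The hard matrix.** Let $U\in\mathbb R^{n_0\times q}$ have independent layered columns. Every position is drawn independently and uniformly from the $n_0$ rows, and every column has its own uniform bit $b$. Let $G,G'$ be independent $n_0\times d$ Gaussian matrices, and let $r$ be a uniform integer in $[d/3,d/2]$. Set
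$$A=\begin{bmatrix}G_r&U&0\\0&0&G'_{d-q-r}\end{bmatrix}.$$
The second block keeps the number of columns equal to $d$ without disclosing $r$. There are $2n_0\le d^2$ rows. By (10), all $qN$ positions are distinct except with probability $d^{-1/3}$. In that case $A$ almost surely has rank $d$.

**The game.** Fix the algorithm's coins. We may assume that, whatever answers it gets, it makes exactly $k$ moderate calls per round and outputs at most $m$ rows. Scale each call so that its nonzero weights lie in $[1,e^\Lambda]$.

Initially all columns of $U$ are *live*, and no position is *exposed*. Round $t$ goes as follows.

1. For each call, compute $\hat\theta$ and $\sigma$ from $G_r$ and the weights on the first block, as in Section 4.4. Compute $\hat\theta'$ and $\sigma'$ from the second block in the same way.
2. Expose layer $t$ of every live column, and match its $k$ batches with the $k$ calls. The column *passes* a call if $\sum_i\sigma_i<d/8$, or if the sum of $\sigma$ over the matching batch is at least $1/(16kK_t)$.
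3. A column that fails some call stops being live. Expose its bit and all its positions.
4. Let $\bar U$ be the exposed part of $U$. Answer each call with $\phi_i(\sigma,\bar U)$ on the first block and $\sigma_i'$ on the second.

The game never consults an unexposed variable. So, given $G,G',r$ and everything exposed so far, the unexposed positions and bits are independent and uniform.

**Lemma 4.3 (The Algorithm Loses).** *With probability $1-o(1)$, the output of the game is not a coreset of distortion $\kappa$.*

*Proof.* Condition on $G,G',r$ and the rounds before $t$. This fixes the vectors $\sigma$ of round $t$. If $\sum_i\sigma_i\ge d/8$, the sum of $\sigma$ over a batch has mean at least $N_td/(8n_0)\ge1/(8kK_t)$. By Lemma 4.1(1), the live columns survive the round independently, each with probability at least $(64kK_t)^{-k}\ge(BK_t)^{-k}$. Since $\sum_{t\ge1}\rho^{t-1}\le2$,
$$\prod_{t\le T}(BK_t)^{-k}\ge(BK)^{-2k}\ge K^{-4k}\ge d^{-0.08}.$$
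The final number of live columns therefore dominates a binomial variable with parameters $q$ and $d^{-0.08}$. It is at least $d^{1/8}$ with probability $1-o(1)$.

Now condition on the whole game, which fixes the output $D$. By (10), the last layer of a live column $h$ avoids the support of $D$ with probability at least $1-mN/n_0\ge1/2$. By (M), we have $\|Dh\|_p^p\notin[\mu_b,\kappa\mu_b]$ with probability at least $1/4$, independently over the live columns. So this happens for some column with probability $1-o(1)$. When the positions are distinct, $\|h\|_p^p=\mu_b$, and that column violates the coreset inequality. ∎

**Lemma 4.4 (The Answers Are Accurate).** *With probability $1-o(1)$, every answer in the game is $\eta$-accurate for $A$.*

*Proof.* We first show that Lemma 4.2 applies to the adaptively chosen calls.

Condition on all positions and bits, with the positions distinct. The course of the game is then determined by the $2kT$ numbers $\hat\theta,\hat\theta'$. Over all possible values of these numbers, at most $kT\Lambda^{6kT}=\exp(O(\ln^{3/2}d))$ different calls can occur. This list does not depend on $G,G'$ or $r$. By a union bound, with probability $1-o(1)$, Lemma 4.2 holds in both blocks for every call on the list.

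Fix such $G,G'$ and let $r$ vary. We claim that after $t$ rounds, the range of $r$ splits into at most $(2k\Lambda^3)^t$ intervals, on each of which the game so far is the same. Indeed, on one such interval the next $k$ calls are fixed. Each of the next $2k$ numbers $\hat\theta,\hat\theta'$ is then monotone in $r$ and takes at most $\Lambda^3$ values. The claim follows by induction.

Since $T\le\log_2\ln d$, only $kT(2k\Lambda^3)^T=d^{o(1)}$ different calls occur as $r$ varies. Each has at most $8\ell\Lambda$ exceptional values of $r$, counting both blocks. So, except with probability $d^{-1/4+o(1)}$, every call actually made satisfies (a) or (b) in each block. The answers on the second block are then accurate. So are the answers on the first block in case (a), where $\phi_i(\sigma,\bar U)=\sigma_i$.

It remains to compare $\phi_i(\sigma,\bar U)$ with $\phi_i(\sigma,U)$ in case (b). For this we drop the conditioning above and exclude one more event.

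Consider a call of round $t$ with $\sum_i\sigma_i\le2d$, and a column that is live at the start of the round. Let $Y$ be the sum of $\sigma$ over that column's positions in the layers after $t$. These positions are independent of $\sigma$, so (10) gives $\mathbb EY\le1$. As $Y$ is a sum of independent $[0,1]$-valued variables,
$$\mathbb P[Y\ge\ln d]\le\mathbb Ee^Y/d\le e^{e-1}/d.$$
There are at most $qkT$ such pairs of a call and a column. With probability $1-o(1)$, all of them have $Y<\ln d$.

Assume all the events above, and take a call of round $t$ in case (b). The matrices $U$ and $\bar U$ differ only in columns $j$ that are still live after the round. Such a column passed this call. By (2), the quantity $\bar M_j=\sum_i\sigma_i\bar U_{ij}^2$ satisfies
$$\bar M_j\ge\frac{\alpha_t^2}{16kK_t}=\frac{B\alpha_{t+1}^2}{16k}\ge\frac{2\ln d}{\eta}\,\alpha_{t+1}^2.$$
Its unexposed entries are at most $\alpha_{t+1}$. This has two consequences.

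- We have $0\le M_j-\bar M_j\le\alpha_{t+1}^2\ln d\le(\eta/2)\bar M_j$. So (5) changes by a factor of at most $1+\eta/2$ on the exposed rows of column $j$.
- On an unexposed row of column $j$, the answer is $\sigma_i$, and $\sigma_i\le\phi_i(\sigma,U)\le\sigma_i(1+\alpha_{t+1}^2/\bar M_j)\le(1+\eta/2)\sigma_i$.

Together with the factor $e^{\eta/2}$ in (b), this proves the lemma. ∎

To finish the proof of the theorem, pair $A$ with the oracle that plays the game but replaces any inaccurate answer by the exact one. This oracle is always $\eta$-accurate. By Lemma 4.4 it agrees with the game with probability $1-o(1)$. By Lemma 4.3, the algorithm succeeds with probability $o(1)$ for every setting of its coins. Averaging over the coins contradicts the success probability $2/3$. ∎

## 5 Proofs: Upper Bound and Applications

### 5.1 Proof of Theorem 2.4: Lewis Weights From a Random Start

Change basis so that $\sum_iw_i^{1-2/p}a_ia_i^{\mathsf T}=I$. Then $a_i=w_i^{1/p}v_i$ with unit vectors $v_i$, and
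$$\sum_iw_iv_iv_i^{\mathsf T}=I,\qquad\sum_{i:\,w_i\ge n^{-2}}w_iv_iv_i^{\mathsf T}\succeq\tfrac12I.\tag{11}$$
A call with Gram matrix $H=\sum_is_ia_ia_i^{\mathsf T}$ returns
$$(\tilde\tau_i/s_i)^{p/2}\approx_ew_i\,(v_i^{\mathsf T}H^{-1}v_i)^{p/2}.\tag{12}$$

In the first round $H$ can have huge eigenvalues. The next lemma shows that they rarely affect a fixed direction.

**Lemma 5.1.** *Let $H$ be the Gram matrix of a first-round call. For $\beta\ge2e$ and $L=\beta^4\ln d$,*
$$\mathbb E\big[H(H+LI)^{-1}\big]\preceq(C_0/\beta)I,$$
*where $C_0\ge1$ depends only on $p$.*

*Proof.* Write $u_i=1-e^{-E_i}$ with $E_i$ standard exponential. Then $1/u_i\le1+1/E_i$, so $s_i\le2+2E_i^{-2/p}$. View $E_i/w_i$ as the first arrival of a Poisson process of rate $w_i$, and superpose these independent processes. This gives
$$H\preceq2I+2\sum_{j\ge1}t_j^{-2/p}y_jy_j^{\mathsf T}.$$
Here $t_1<t_2<\cdots$ is a Poisson process of rate $d$. The unit vectors $y_j$ are i.i.d., independent of the times, with $\mathbb Ey_jy_j^{\mathsf T}=I/d$.

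We have $\mathbb P[t_j<j/(\beta d)]\le(j/\beta)^j/j!\le(e/\beta)^j$. So, except with probability $2e/\beta$, all $t_j\ge j/(\beta d)$. Condition on such times.

For a unit vector $x$,
$$x^{\mathsf T}H(H+LI)^{-1}x=\min_z\big\{\|x-z\|_2^2+z^{\mathsf T}Hz/L\big\}.\tag{13}$$
Let $J=\lfloor d/\beta\rfloor$ and $P_j=I-y_jy_j^{\mathsf T}$, and take $z=P_1\cdots P_Jx$. For any fixed $v$, expanding the square gives
$$\mathbb E\|P_1\cdots P_jv-v\|_2^2=\big(1-(1-1/d)^j\big)\|v\|_2^2\le(j/d)\|v\|_2^2.\tag{14}$$
In particular, $\mathbb E\|x-z\|_2^2\le1/\beta$.

For $j>J$, independence gives $\mathbb E(y_j^{\mathsf T}z)^2\le1/d$. For $j\le J$, put $R=P_1\cdots P_{j-1}-I$ and $z'=P_{j+1}\cdots P_Jx$. Since $y_j^{\mathsf T}P_j=0$,
$$y_j^{\mathsf T}z=y_j^{\mathsf T}Rz'-(y_j^{\mathsf T}Ry_j)(y_j^{\mathsf T}z').$$
The quantities $R$, $y_j$ and $z'$ are independent. By (14), each of the two terms has second moment at most $j/d^2$. Hence $\mathbb E(y_j^{\mathsf T}z)^2\le4j/d^2$. Using $1<2/p\le2$,
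$$\mathbb Ez^{\mathsf T}Hz\le2+2\beta^2\Big(\sum_{j\le J}\frac4j+\frac1d\sum_{j>J}(d/j)^{2/p}\Big)\le C\beta^3\ln d.$$
So (13) has conditional mean at most $C/\beta$. On the excluded times it is at most $1$. ∎

**The first round.** Let $H_1,\dots,H_k$ be the Gram matrices, and take $\beta=2eC_0(20d)^{2/k}$. By Lemma 5.1 and Lemma 4.1(5),
$$\sum_{j\le k}H_j(H_j+LI)^{-1}\preceq\tfrac k2I,$$
except with probability $d(2eC_0/\beta)^{k/2}=1/20$. On this event,
$$\sum_jH_j^{-1}\succeq\sum_j(H_j+LI)^{-1}\succeq\frac{k}{2L}I.$$
By (12), $\hat w_i\ge w_i/(2eL)$ for every $i$. Note that $L\le Cd^{8/k}\ln d$.

For the other direction, let $\gamma=C\ln d$ and $\pi_i=\min(1,\gamma w_i)$. If $w_i\ge n^{-2}$ and $u_i\le\pi_i$, then $s_iw_i^{2/p}\ge(w_i/\pi_i)^{2/p}\ge w_i/(\gamma\pi_i)$. So each first-round Gram matrix satisfies
$$\gamma H\succeq\sum_{i:\,w_i\ge n^{-2}}\mathbf 1[u_i\le\pi_i]\,\frac{w_i}{\pi_i}v_iv_i^{\mathsf T}.$$
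By (11), the sum has mean at least $I/2$. Its random terms have norm at most $1/\gamma$, and its deterministic terms can be split into pieces that small. By Lemma 4.1(5), all $H_j\succeq I/(4\gamma)$, except with probability $kde^{-\gamma/16}\le1/20$. Then $\hat w_i\le4e\gamma w_i$.

Thus, with probability at least $0.9$, the first round gives an approximation factor $F_1=Cd^{8/k}\ln d$.

**Later rounds.** This is the contraction argument of [4], with clipping. Suppose $\hat w_i\approx_Fw_i$ for all $i$. After clipping, $\hat w_i\ge w_i/F$ for all $i$, and $\hat w_i\le Fw_i$ whenever $w_i\ge n^{-2}$. By (11),
$$\tfrac12F^{1-2/p}I\preceq H\preceq F^{2/p-1}I.$$
By (12), the new approximation factor is at most $2eF^\rho$. After $T-1$ such rounds it is at most $(2e)^2F_1^{\rho^{T-1}}$. ∎

### 5.2 Proof of Corollary 2.5: Cost of $\ell_1$-Row Sampling

We use [4, Theorem 2.3]. Given upper bounds on the $\ell_1$-Lewis weights with sum $S$, sample $O(\varepsilon^{-2}S\ln(S/\varepsilon))$ rows in proportion to them and rescale. With high probability, this preserves every $\|Ax\|_1$ within a factor $1+\varepsilon$.

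In Theorem 2.4, the numbers $F\hat w_i$ are such upper bounds, with sum at most $F^2d$. For constant $\varepsilon$, the coreset size is therefore
$$O\big(d^{1+32/(k2^T)}(\ln d)^{1+4/2^T}\big).$$
This is the upper bound in part 1. It is below $d\ln^2d$ once $2^T\ge128\ln d/(k\ln\ln d)$, as part 2 requires. With $k=1$ and $T=\lceil\log_2\ln d\rceil$ we have $F=O(1)$, which gives the upper bounds in part 3.

The lower bound in part 1 is Theorem 2.3. If $m\le d\ln^2d$, that theorem forces $d^{1/(100k2^T)}=O(\ln^6d)$, so
$$2^T\ge\frac{c\ln d}{k\ln\ln d}.$$
This proves part 2. Finally, each task in part 3 yields a coreset of size $O(d\ln d)$ with no further calls, and an algorithm that makes $T$ calls is a $(T,1)$-algorithm. The sampling step lowers the success probability by $o(1)$, which is harmless because the proof of Theorem 2.3 excludes every constant success probability. Hence $T\ge\log_2\ln d-\log_2\ln\ln d-O(1)$. ∎
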